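# Explaining Whole Datasets for Trees: Shapley Interactions of Every Order at Nearly the Price of Shapley Values

Claude

*Autonomous unpublished manuscript*

**One sentence summary:** When enough samples are explained together, the power of the depth in the cost of exact tree explanations stops growing with the interaction order.

## Abstract

For an ensemble of $T$ trees with $L$ leaves, depth $D$ and $M$ features, Tree SHAP finds exact Shapley values in $O(TLD^2)$ time per sample. The best published bound is now $O(TLD^k)$ for all Shapley interactions up to order $k$. We lower these costs by explaining $n$ samples together, where $n$ is at least a fixed power of $M$. For every fixed $k$ we obtain three results: 1) If $TL$ is also at least a fixed power of $M$, all values and interactions up to order $k$ can be computed exactly in
$$TL\left(1+\frac{D}{\log\min(n,TL)}\right)\operatorname{polylog}M$$
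time per sample. At logarithmic depth, no factor of $D$ remains. 2) For ensembles of any size and depth with boundedly many thresholds per feature, high-precision explanations take time almost linear in the size of the model plus the size of the output. 3) Under the Strong Exponential Time Hypothesis (SETH), the exponent of $L$ cannot be lowered, even for one Shapley value of one tree of logarithmic depth.

## 1 Introduction

Lundberg et al. [1] showed that Shapley values of tree ensembles can be computed exactly in polynomial time. Their Tree SHAP algorithm takes $O(TLD^2)$ time per sample, or $O(TMLD^2)$ with pairwise interactions. Their Independent Tree SHAP variant takes $O(TRL)$ time with $R$ background samples. The tools that they build on these algorithms, such as summary and dependence plots, need an explanation for every row of a dataset. The relevant cost is therefore the total time divided by the number of samples.

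Later work has reduced this cost in three ways: 1) better polynomial arithmetic [2–5]; 2) numerical quadrature [4, 6, 7]; and 3) tables that are built once for each leaf and reused for every sample [8, 9]. Each leaves a dependence on depth that grows with the interaction order. Let $d\le D$ be the largest number of distinct features on a path. The best published exact bound at order $k$ is $O(TLd^k)$ [6]. Even if integration were free, that algorithm would make $\Theta(TLd^{k-1})$ updates in the worst case, because each split contributes separately to each interaction that it affects. When no feature is used twice, the output itself can be that large.

Large ensembles, however, reuse their features many times. We use this to go below both $TLd^k$ and $TLd^{k-1}$, with three results:

1. *Exact explanations of every fixed order obey one time bound.* For large ensembles, the factor $d^k$ becomes $(1+d/\log\min(n,TL))\operatorname{polylog}M$ (Section 2.1).

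2. *The cost can follow the size of the output.* A second algorithm has no condition on the size of the ensemble. It pays for the distinct interactions in the model, regardless of how many splits contribute to each (Section 2.2).

3. *The remaining cost is conditionally necessary.* No dataset of polynomial size allows a smaller power of $L$ under SETH. Matching our second bound on a single sample would give almost quadratic Boolean matrix multiplication (Section 2.3).

## 2 Results

Throughout, $k$ is fixed and $\nu=\min(n,TL)$. As in [1], arithmetic operations and comparisons have unit cost. All $n$ samples are given at the start, and our times include all preprocessing.

| Method | Orders | Accuracy | Time per sample |
|---|---|---|---|
| Tree SHAP [1] | $1$ | exact | $TLD^2$ |
| Tree SHAP [1] | $\le2$ | exact | $TMLD^2$ |
| [2–4] | $1$ | exact | $TLD$ |
| TreeSHAP-IQ [5] | $\le k$ | exact | $TLDM^{k-1}$ |
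| Quadrature-TreeSHAP [6] | $\le k$ | exact | $TLd^k$ |
| Quadrature-TreeSHAP [6] | $\le k$ | $q$-point rule | $qTLd^{k-1}$ |
| **Theorem 1** | $\le k$ | exact | $TL(1+d/\log\nu)\operatorname{polylog}M$ |
| **Theorem 2** | $\le k$ | error $\varepsilon$ | $TL\log^2(2+Y/\varepsilon)\operatorname{polylog}M$ |

*Table 1: Bounds for the Tree SHAP game, up to constant factors. The last two rows assume $\nu\ge M^C$ for a constant $C=C(k)$. Here $Y$ is the sum of the absolute leaf values.*

### 2.1 Exact interactions of every fixed order obey one time bound

Theorem 1 (Methods 3.2) returns the same numbers as Tree SHAP, together with all higher interactions up to order $k$. Two regimes illustrate the gain.

- If $d=\Theta(\log\nu)$ and $M$ is polynomial in $d$, the cost is $TL\operatorname{polylog}d$ at every fixed order, including orders one and two.
- If $d=M^{\Omega(1)}$ and $\nu\ge M^C$, the cost is at most $TLd^{1+o(1)}$ at every fixed order.

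The reason is that, once the weight of a leaf is known, its contribution to an interaction depends on only $k$ coordinates of the sample. We round those coordinates and compute the interaction for *all* their rounded values. This produces more numbers than are needed, but it uses the same linear map for many samples. Rectangular matrix multiplication applies that map at nearly the cost of reading its input. The rounding affects few terms, and we correct those exactly.

### 2.2 The cost can follow the size of the output

Let $K$ be the number of nonempty sets of at most $k$ features that are tested together on some path. All other interactions up to order $k$ vanish. Suppose each feature has boundedly many thresholds, as with binary features or a fixed number of histogram bins. For every $\eta>0$ and $n\ge M^{C(k,\eta)}$, Theorem 2 (Methods 3.3) then takes
$$O\big(M^\eta(qTL+K)\big)$$
time per sample, for ensembles of any size. Here $q=d$ for exact Tree SHAP, $q=\log^2(2+Y/\varepsilon)$ for error $\varepsilon$, and $q=R$ for exact Independent Tree SHAP. With arbitrary thresholds, $K$ is multiplied by at most $(d+1)^k$.

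### 2.3 The remaining cost is conditionally necessary

A tree of logarithmic depth makes a prediction in $O(\log L)$ time. Theorem 3 (Methods 4) shows that, under SETH, explaining its predictions in $L^{1-\delta}$ time per sample is impossible for every fixed $\delta>0$, even after polynomial preprocessing. This holds at each order $k\ge1$, so the exponent of $L$ in Theorem 1 is optimal. Proposition 1 gives the matrix multiplication barrier for a single sample.

## 3 Discussion

For large datasets and ensembles, the interaction order does not determine the power of the depth in the running time. The results are asymptotic. The constants $C$ are large, the matrix multiplication algorithms are impractical, and we make no claim about floating-point stability. For exact Tree SHAP interactions on very deep trees, a factor $d/\log\nu$ remains. Theorem 2 removes it for high-precision answers and for exact Independent Tree SHAP. We do not know whether it can be removed in the remaining case.

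# Methods

## Methods 1: Previous algorithms and borrowed techniques

Karczmarz et al. [2] and Yu et al. [3] reduced the cost of Shapley values to $O(TLD)$. Muschalik et al. [5] extended the polynomial approach to interactions. Quadrature for tree explanations appears in [4, 6, 7]. The closest work is that of Wettenstein, Mitchell and Yu [6], and Lemma 2(a) is essentially their leaf formula. Their faster eight-point version is not exact on deep trees [10].

Fast TreeSHAP [8] and Woodelf [9] share work between samples through tables of size exponential in $D$. They still process each leaf's contributions separately for each sample. Woodelf also moves the dependence on the background set into this exponential preprocessing, which we do not attempt. ReTRY [11] shares work between interaction indices for one sample. Interventional interactions are treated in [12].

We borrow rectangular matrix multiplication [15, 17] and its use for evaluating a function on many inputs [16]. We also use Matoušek's method of bucketing followed by correction [18], and tabulation in the style of the Four Russians [19]. Our contribution is to organize tree explanations so that these tools act across leaves, interactions and samples at once.

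## Methods 2: Separating the sample from the interaction

Write $N=TL$, and assume $M\ge2$ and $d\ge1$. Note that $d\le\min(D,L,M)$. Implied constants may depend on $k$, and on $\eta$ where it appears.

Each split tests whether $x_i\le\tau$. The path to a node $v$ confines feature $i$ to an interval $J_{v,i}$, open on the left and closed on the right, and possibly unbounded or empty. Put $o_{v,i}(x)=\mathbf 1[x_i\in J_{v,i}]$. Both games of [1] have the form
$$f_x(A)=\sum_{\ell}y_\ell\prod_{i\in A}o_{\ell,i}(x)\prod_{i\notin A}z_{\ell,i},$$
where $\ell$ ranges over all leaves of the ensemble and $y_\ell$ is the leaf value.

- For **Tree SHAP**, $z_{v,i}$ is the product of the cover fractions at the splits on feature $i$ along the path to $v$. A cover fraction is the share of a node's training samples that go to the chosen child. We assume these fractions are positive.
- For **Independent Tree SHAP**, $z_{v,i}=o_{v,i}(x')$ for a background sample $x'$, and the game is averaged over $R$ such samples.

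In both games, $o_{v,i}=z_{v,i}=1$ if feature $i$ is not tested above $v$.

The Shapley interaction index [14] of a nonempty set $S\subseteq[M]$ is
$$I_x(S)=\sum_{A\subseteq[M]\setminus S}\frac{|A|!\,(M-|S|-|A|)!}{(M-|S|+1)!}\sum_{U\subseteq S}(-1)^{|S\setminus U|}f_x(A\cup U).$$
The SHAP values of [1] are $\phi_i=I_x(\{i\})$. Its interaction values are $\Phi_{i,j}=I_x(\{i,j\})/2$ for $i\ne j$, and the diagonal follows by subtraction. We can treat each order separately, so from now on $|S|=k$.

Define
$$p_{v,i}(t)=(1-t)z_{v,i}+t\,o_{v,i}(x),\qquad P_v(t)=\prod_{i=1}^M p_{v,i}(t).$$
The next formula is the classical multilinear representation [13, 14].

**Lemma 1.** *We have $I_x(S)=\int_0^1H_S(t)\,dt$, where*
$$H_S(t)=\sum_\ell y_\ell\prod_{i\in S}\big(o_{\ell,i}(x)-z_{\ell,i}\big)\prod_{i\notin S}p_{\ell,i}(t).$$

*Proof.* For one leaf, the alternating sum over $U$ equals
$$y_\ell\prod_{i\in S}(o_{\ell,i}-z_{\ell,i})\prod_{i\in A}o_{\ell,i}\prod_{i\notin A\cup S}z_{\ell,i}.$$
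The weight of $A$ is $\int_0^1t^{|A|}(1-t)^{M-|S|-|A|}\,dt$. Under the integral, the sum over $A$ factors into the stated product. ∎

A leaf contributes only if its path tests every feature of $S$. Hence $\deg H_S<d$.

Write $o_{\ell,S}(x)=(o_{\ell,i}(x))_{i\in S}$. A *separated form of width $q$* is an expression
$$\sum_\ell\sum_{m=1}^q b_{\ell,m}(x)\;g_{\ell,m,S}\big(o_{\ell,S}(x)\big)\tag{1}$$
with two properties. The weights $b$ do not depend on $S$, and all of them can be computed in $O(qN)$ time per sample. The tables $g_{\ell,m,S}:\{0,1\}^S\to\mathbb R$ do not depend on $x$, and all of them can be computed in $qNM^{O(1)}$ time.

**Lemma 2.** *There is a separated form that*

*(a) equals $I_x(S)$ for Tree SHAP, with width $d$;*

*(b) is within $\varepsilon$ of $I_x(S)$ for Tree SHAP, with width $O(\log^2(2+Y/\varepsilon))$;*

*(c) equals $I_x(S)$ for Independent Tree SHAP, with width $(k+1)R$.*

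*Proof.* Store the intervals and the numbers $z_{v,i}$ in advance. For (a) and (b), take a quadrature rule with nodes $t_m\in(0,1)$ and weights $\lambda_m$. Set
$$b_{\ell,m}(x)=\lambda_my_\ell P_\ell(t_m),\qquad g_{\ell,m,S}(o)=\prod_{i\in S}\frac{o_i-z_{\ell,i}}{(1-t_m)z_{\ell,i}+t_mo_i}.$$
The denominators are positive, and (1) equals $\sum_m\lambda_mH_S(t_m)$. If $v$ splits on $i$ and has child $w$, then $P_w=P_v\,p_{w,i}/p_{v,i}$. So one traversal for each $t_m$ gives all the weights.

(a) Use the interpolatory rule at $t_m=m/(d+1)$ for $1\le m\le d$. It is exact in degree less than $d$.

(b) We use a standard graded mesh. Each $p_{\ell,i}$ is $z(1-t)$ or $z+(1-z)t$ with $0<z\le1$. Thus $|H_S(t)|\le Y$ for complex $t$ with $|t|\le1$ and $|1-t|\le1$. This region contains the disc of radius $\min(t_0,1-t_0)$ around each $t_0\in(0,1)$. Cauchy's estimate gives
$$|H_S^{(r)}(t_0)|/r!\le Y\min(t_0,1-t_0)^{-r}.$$

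Let $r=\lceil\log_2(4+3Y/\varepsilon)\rceil$. Halve each interval $[2^{-j-1},2^{-j}]$ for $1\le j<r$, and reflect the halves about $1/2$. The resulting $4(r-1)$ intervals cover $[2^{-r},1-2^{-r}]$. Each has length at most half its distance from $\{0,1\}$.

On each interval use the interpolatory rule at $r$ equally spaced points. By the Lagrange remainder, the interpolant is within $Y2^{-r}$ of $H_S$. The two omitted ends contribute at most $2Y2^{-r}$. The total error is at most $3Y2^{-r}\le\varepsilon$. The rule has $O(r^2)$ nodes and can be built in $O(r^2)$ time by rescaling one interval.

(c) Fix a background sample $x'$. Each $p_{\ell,i}$ is $0$, $1$, $t$ or $1-t$. So $P_\ell$ is zero or has the form $t^u(1-t)^w$, and one traversal counts the factors of each kind at all leaves. For $0\le j\le k$, put
$$b_{\ell,(x',j)}(x)=\frac{y_\ell}{R}\int_0^1t^{u-j}(1-t)^{w-k+j}\,dt$$
if $P_\ell\ne0$ and both exponents are nonnegative. Otherwise put this weight equal to zero. A table of factorials gives each integral in constant time.

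Let $g_{\ell,(x',j),S}(o)=\prod_{i\in S}(o_i-z_{\ell,i})$ if exactly $j$ of the numbers $z_{\ell,i}$, $i\in S$, vanish. Let it be zero otherwise. Whenever this product is nonzero at $o_{\ell,S}(x)$, the factors of $P_\ell$ indexed by $S$ are $j$ copies of $t$ and $k-j$ copies of $1-t$. Hence (1) agrees with Lemma 1 leaf by leaf. ∎

## Methods 3: Algorithms for a dataset

We first collect two tools and illustrate them on binary features. We then give the exact algorithm for large ensembles, followed by the output-sensitive algorithm.

### Methods 3.1: Applying one matrix to many samples

We use two published bounds, both valid with rational constants.

- **Coppersmith [15].** An $a\times a^{10}$ matrix and an $a^{10}\times a^{10}$ matrix can be multiplied in $a^{20}\operatorname{polylog}a$ operations. See [16] for an account that counts all operations. As usual for bilinear algorithms, the three dimensions may be permuted.
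- **Lotti and Romani [17].** For every $\eta>0$ there is an integer $\gamma$ such that an $a\times a$ matrix and an $a\times a^\gamma$ matrix can be multiplied in $O(a^{\gamma+1+\eta})$ operations.

**Lemma 3.** *Let $a\ge2$. A matrix with at most $a$ rows and $h$ columns can be applied to $n$ vectors within either of the times*
$$\text{(i) }(h+a^{10})(n+a^{10})\operatorname{polylog}a,\qquad\text{(ii) }O\big((h+a)(n+a^\gamma)a^\eta\big).$$

*Proof.* Pad with zeros and divide into blocks. Bound (i) uses $\lceil h/a^{10}\rceil\lceil n/a^{10}\rceil$ products of the first kind. Bound (ii) uses $\lceil h/a\rceil\lceil n/a^\gamma\rceil$ products of the second kind. ∎

For binary features this already gives an algorithm. Form a matrix with a column for each $(\ell,m)$ and a row for each pair $(S,\xi)$, where $\xi\in\{0,1\}^S$. Its entry is the value of the table in (1) when $x_S=\xi$. Apply this matrix to all vectors $b(x)$, and read the answer for $x$ and $S$ from row $(S,x_S)$. Real features require rounding.

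**Lemma 4.** *Given a list of $h$ thresholds, with repetitions allowed, and an integer $B\ge1$, the real line can be cut into at most $B+1$ buckets, each with at most $h/B$ list entries in its interior. Two points in one bucket can disagree on a test "$\le\tau$" only if $\tau$ is in that bucket's interior.*

*Proof.* An empty list needs no cuts. Otherwise, cut at the entries whose ranks are multiples of $\lceil h/B\rceil$, and make the buckets open on the left and closed on the right. There are at most $B$ cuts, and each interior contains at most $\lceil h/B\rceil-1$ entries. A test at any threshold outside the interior is constant on the bucket. ∎

Repeated selection finds the buckets and their interior entries in $O(hB)$ time. We fix one representative point in each bucket. We write $\bar x$ for the sample $x$ with each coordinate replaced by its representative.

### Methods 3.2: Exact explanations in $TL(1+d/\log\nu)\operatorname{polylog}M$ time

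**Theorem 1.** *For every $k\ge1$ there is a constant $C$ with the following property. If $\nu=\min(n,TL)\ge M^C$, then all Tree SHAP interactions of orders $1,\dots,k$ for $n$ given samples can be computed exactly and deterministically in total time*
$$nTL\left(1+\frac d{\log\nu}\right)\operatorname{polylog}M.$$

*Proof.* Use the rule and tables of Lemma 2(a). That lemma needs $d$ weights per leaf. We will instead use $d$ weights per connected piece of a tree. Let $s$ be an integer with $1\le s\le d$, to be chosen later.

**Pieces.** Scan each tree from the leaves upward. Detach the remaining subtree at a node as soon as it has at least $s$ nodes. Any remainder at the root is one more piece. Every piece has fewer than $2s$ nodes, and there are at most
$$T(2L/s+1)\le3N/s$$
pieces.

For a piece $c$, let $v_c$ be its top node and $G_c$ the set of features split on within it. An *exit* of $c$ is a node outside $c$ whose parent is in $c$. Each exit is the top of another piece. The *tests of $c$* are its splits, together with the tests at the finite endpoints of the intervals $J_{v_c,i}$. There are at most $2s+2d\le4M$ of them.

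Let $w$ be a node or an exit of $c$. Then $o_{w,i}(x)$ is determined by the outcomes of the tests of $c$ on feature $i$. Also $p_{w,i}=p_{v_c,i}$ for $i\notin G_c$. Therefore
$$\rho_{c,w,m}(x)=\frac{P_w(t_m)}{P_{v_c}(t_m)}=\prod_{i\in G_c}\frac{p_{w,i}(t_m)}{p_{v_c,i}(t_m)}$$
depends only on the outcomes of the tests of $c$ on features in $G_c$. Likewise,
$$\kappa_{c,m,S}(x)=\lambda_m\sum_{\text{leaves }\ell\in c}y_\ell\,\rho_{c,\ell,m}(x)\,g_{\ell,m,S}\big(o_{\ell,S}(x)\big)$$
depends only on the outcomes of the tests of $c$ on features in $G_c\cup S$. Put $u_{c,m}(x)=P_{v_c}(t_m)$. Grouping the leaves in (1) by piece gives
$$I_x(S)=\sum_c\sum_{m=1}^d u_{c,m}(x)\,\kappa_{c,m,S}(x).\tag{2}$$
For one piece and one point, all the numbers $\rho$ and $\kappa$ can be evaluated directly in $O(sdM^k)=O(M^{k+2})$ time.

**Buckets.** For each feature, list the thresholds of the tests of all pieces, keeping repetitions and recording their pieces. Apply Lemma 4 with $B=M^{k+3}$. Call $c$ *exceptional for $x$* if one of its tests, say on feature $i$, has its threshold in the interior of the bucket of $x_i$. The stored lists identify these pieces, and their number is at most
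$$\frac{4M\cdot3N/s}{B}.$$
Evaluating all of them directly therefore costs $O(N/s)$. For every other piece, $\rho$ and $\kappa$ have the same values at $x$ and at $\bar x$.

**Matrices.** A *pattern* on a set of features assigns a bucket to each of them. For each set $G$ that occurs as some $G_c$, and each pattern $\pi$ on $G$, define a matrix $A_{G,\pi}$ as follows.

- Its columns are the pairs $(c,m)$ with $G_c=G$.
- Its rows are the pairs $(S,\sigma)$, where $|S|=k$ and $\sigma$ is a pattern on $S\setminus G$.
- Its entry is $\kappa_{c,m,S}$ evaluated at the representatives specified by $\pi$ and $\sigma$.

The entry is well defined because it needs only the coordinates in $G\cup S$. The number of rows is at most $a=M^k(B+1)^k=M^{O(1)}$, independently of $s$.

> **Algorithm 1: Exact explanations for a dataset**
>
> 1. Build the matrices $A_{G,\pi}$. For each piece $c$ and each pattern on $G_c$, tabulate the ratios $\rho$ at its exits, using the representatives.
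> 2. For each sample $x$, find its pattern on each $G$ and its exceptional pieces. Compute all $u_{c,m}(x)$ from the roots downward, starting from $1$ and multiplying by exit ratios. Evaluate the ratios directly in exceptional pieces, and look them up elsewhere.
> 3. For each $(G,\pi)$, collect the samples with pattern $\pi$ on $G$. Apply $A_{G,\pi}$ to their vectors $(u_{c,m}(x))_{G_c=G}$ by Lemma 3(i).
> 4. For each $x$ and $S$, sum over $G$ the output in the row $(S,\sigma)$ that matches $x$.
> 5. For each exceptional piece $c$, add $\sum_m u_{c,m}(x)\big(\kappa_{c,m,S}(x)-\kappa_{c,m,S}(\bar x)\big)$.

**Correctness:** Step 2 uses the true ratio at every exit, so it computes $u_{c,m}(x)$ exactly. Step 4 gives $\sum_{c,m}u_{c,m}(x)\kappa_{c,m,S}(\bar x)$. This differs from (2) only in the exceptional pieces, and Step 5 adds that difference.

**Complexity analysis:** There are $M^{O(s)}$ pairs $(G,\pi)$, since $|G|<2s$. Constructing the pieces and buckets and running Step 1 costs $NM^{O(s)}$. There are at most $3N/s$ exits in all. So Steps 2, 4 and 5 cost $O(dN/s)+M^{O(s)}$ per sample.

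In Step 3, let $h_G$ be the number of columns and $n_{G,\pi}$ the number of samples. We have $\sum_Gh_G\le3dN/s$, and $\sum_\pi n_{G,\pi}=n$ for each $G$. The cost is
$$\sum_{G,\pi}(h_G+a^{10})(n_{G,\pi}+a^{10})\operatorname{polylog}M\le\left(\frac{3dN}s+M^{O(s)}\right)\big(n+M^{O(s)}\big)\operatorname{polylog}M.$$
Since $d\le M$, there is a constant $C=C(k)$ for which the whole algorithm takes time
$$nN\frac ds\operatorname{polylog}M+O\big((n+N)M^{Cs}\big).$$

Choose $s=\min\{d,\lfloor\log\nu/(C\log M)\rfloor\}$, which is at least $1$ by hypothesis. Then $(n+N)M^{Cs}\le(n+N)\nu\le2nN$. Also $d/s\le1+2Cd\log M/\log\nu$. The stated bound follows. ∎

### Methods 3.3: Output-sensitive explanations for ensembles of any size

Let $\theta$ be the largest number of distinct thresholds that the ensemble uses on one feature. Put $\beta=1+\min(d,\theta)$, and let $K$ be as in Section 2.2.

**Theorem 2.** *For every $k\ge1$ and $\eta>0$ there is a constant $C$ with the following property. Given $n\ge M^C$ samples, all their interactions of orders $1,\dots,k$ can be computed deterministically in total time*
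$$O\big(nM^\eta(qTL+K\beta^k)\big).$$
*If also $TL\ge M^C$, they can be computed in total time $nqTL\operatorname{polylog}M$. Both statements hold with*

- *$q=d$, for exact Tree SHAP;*
- *$q=\log^2(2+Y/\varepsilon)$, for Tree SHAP with error at most $\varepsilon$ in every entry;*
- *$q=R$, for exact Independent Tree SHAP.*

The proof corrects rounding errors recursively, through a slightly more general problem. A *box-sum instance of order $k$* consists of:

- a set $E$ of items, where each item $e$ has intervals $J_{e,i}$ of the form used above, at most $d$ of them different from $\mathbb R$, and each feature has at most $\theta$ distinct finite endpoints overall;
- a family $\mathcal K$ of $k$-element sets of features;
- a table $g_{e,S}:\{0,1\}^S\to\mathbb R$ for each $e\in E$ and $S\in\mathcal K$.

A *query* supplies weights $b\in\mathbb R^E$ and the coordinates of a point $x$ on $\bigcup\mathcal K$. It asks for
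$$\sum_{e\in E}b_e\,g_{e,S}\big(o_{e,S}(x)\big)\qquad\text{for all }S\in\mathcal K,$$
where $o_{e,i}(x)=\mathbf 1[x_i\in J_{e,i}]$.

**Lemma 5.** *Any $n$ queries to a box-sum instance can be answered exactly within either of the times*
$$O\big(nM^\eta(|E|+|\mathcal K|\beta^k)\big)+(|E|+1)M^{O(1)},\tag{3}$$
$$n|E|\operatorname{polylog}M+(n+|E|+1)M^{O(1)}.\tag{4}$$

*Proof.* We use induction on $k$. For $k=0$, a query is at most one inner product. Let $k\ge1$.

If $\theta\le d$, cut each feature's axis at all its endpoints. Otherwise apply Lemma 4 with $B=d$ to each feature's list of item endpoints. In both cases each feature has at most $\beta$ buckets.

For a bucket $U$ of feature $j$, let $E_{j,U}$ be the set of items for which $J_{e,j}$ has an endpoint in the interior of $U$. Let $U_j(x)$ be the bucket of $x_j$. In the first case every $E_{j,U}$ is empty. In the second, the lists have at most $2d|E|$ entries in total. Hence, for every query,
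$$\sum_j|E_{j,U_j(x)}|\le2|E|.\tag{5}$$

**Rounded queries.** First answer each query at $\bar x$, with its original weights. Use one matrix with a column for each item and a row for each $S\in\mathcal K$ and each pattern on $S$. Its entries are the table values at the representatives. It has at most $|\mathcal K|\beta^k\le M^{3k}$ rows. Lemma 3(ii), with $\eta/(3k)$ in place of $\eta$, applies it within time (3). Lemma 3(i) applies it within time (4). Finding the buckets takes $O(|\mathcal K|\beta)$ time per query.

**Corrections.** Let $x^{(j)}$ agree with $\bar x$ on coordinates smaller than $j$, and with $x$ on the others. For $j\in S$, define the table
$$\partial_jg_{e,S}=g_{e,S}\big|_{o_j=1}-g_{e,S}\big|_{o_j=0}$$
on $\{0,1\}^{S\setminus\{j\}}$. Changing the coordinates one at a time gives
$$g_{e,S}(o_{e,S}(x))-g_{e,S}(o_{e,S}(\bar x))=\sum_{j\in S}\big(o_{e,j}(x)-o_{e,j}(\bar x)\big)\,\partial_jg_{e,S}\big(o_{e,S\setminus\{j\}}(x^{(j)})\big).\tag{6}$$
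The $j$th term vanishes unless $e\in E_{j,U_j(x)}$.

For each $j\in\bigcup\mathcal K$ and each bucket $U$ of $j$, form an instance of order $k-1$. Its items are $E_{j,U}$, its tables are $\partial_jg_{e,S}$, and its family is
$$\mathcal K_j=\{S\setminus\{j\}:j\in S\in\mathcal K\}.$$
For each such $j$, an original query sends one query to the instance $(j,U_j(x))$. That query has point $x^{(j)}$ and weights $b_e(o_{e,j}(x)-o_{e,j}(\bar x))$. Forming it takes $O(|E_{j,U_j(x)}|+|\mathcal K_j|)$ time. Answer all queries to each instance together, by induction. By (6), adding these answers to the rounded answers gives the exact result.

**Complexity analysis:** The queries produced by one original query involve at most $2|E|$ items in total, by (5). They involve $\sum_j|\mathcal K_j|=k|\mathcal K|$ sets. Thus the leading terms of (3) and (4) grow by a constant factor at each level of the induction. There are at most $M\beta$ smaller instances, each with at most $|E|$ items and $n$ queries. So the remaining terms grow by a factor $M^{O(1)}$ at each level. There are only $k$ levels. ∎

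*Proof of Theorem 2.* For each order, take the appropriate separated form from Lemma 2. It defines a box-sum instance with $O(qN)$ items $(\ell,m)$, each carrying the intervals of its leaf. Let $\mathcal K$ consist of the sets of that order that are tested together on some path, so $|\mathcal K|\le K$. All other interactions vanish by Lemma 1.

Building the instance takes $qNM^{O(1)}$ time. Each sample gives one query, whose weights cost $O(qN)$. For $C$ large enough and $n\ge M^C$, this construction and the second term of (3) take $O(nqN)$ time. This proves the first bound. If also $N\ge M^C$, the second term of (4) is $O(nqN)$, which proves the second bound. ∎

## Methods 4: Conditional lower bounds

Both constructions use binary features, and every cover fraction is $1/2$. To *require* a value of a feature means to split on that feature and end the other branch in a leaf of value $0$. No feature is repeated on a path. A split therefore contributes to $P_\ell$ the factor $\alpha=(1+t)/2$ if the sample follows the path there, and $\bar\alpha=(1-t)/2$ if it does not.

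The Orthogonal Vectors problem asks whether two sets of $W$ vectors in $\{0,1\}^h$ contain a pair, one from each set, with inner product zero. SETH implies that there is no $\delta'>0$ for which it can be solved in $O(W^{2-\delta'})$ word-RAM time in dimension $h=c\log W$ for every constant $c$ [20].

**Theorem 3.** *Fix $k\ge1$, $0<\delta<1$ and $C\ge1$. Under SETH, no word-RAM algorithm computes the Tree SHAP interaction of one specified $k$-element set, for one tree on binary features and $n$ samples, in time*
$$O\big((nL^{1-\delta}+L^C)M^C\big).$$
*For each $c$, the reduction uses only trees with $D,M=O(\log L)$.*

*Proof.* Let $\mathcal A$ and $\mathcal B$ be the two sets of vectors. Append to each vector of $\mathcal B$ its complement, and to each vector of $\mathcal A$ a block of $h$ zeros. Inner products are unchanged, and every vector of $\mathcal B$ now has exactly $h$ ones.

Let $r=\lceil(\log_2W)/C\rceil$. Split $\mathcal B$ into $O(W^{1-1/C})$ groups of at most $2^r$ vectors. For each group, build a tree in three layers.

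1. Require $k$ *marker* features and $h$ *probe* features to be $0$.
2. For $i=1,\dots,r$, split on an address feature $u_i$. In each branch, require a second address feature $u_i'$ to have the opposite value. This creates $2^r$ addresses.
3. Give each vector of the group its own address. Below that address, require the $h$ coordinates in the vector's support to be $0$, and end in a leaf of value $1$. Unused addresses end in leaves of value $0$.

The tree has $2^r\le L=O(h2^r)$ leaves, and $D,M=O(\log W)$.

For $a\in\mathcal A$ and $0\le j\le h$, form a sample $x(a,j)$. Its vector coordinates are $a$, its first $j$ probes are $1$, and all its other features are $0$. On the path to any address, this sample follows exactly one split of each pair $u_i,u_i'$.

Let $S$ be the set of markers. Let $\mu_e(a)$ count the vectors in the group whose inner product with $a$ is $e$. Lemma 1 gives
$$I_{x(a,j)}(S)=2^{-k}\sum_{e=0}^h\mu_e(a)\int_0^1(\alpha\bar\alpha)^r\,\big(\alpha^{h-j}\bar\alpha^j\big)\big(\alpha^{h-e}\bar\alpha^e\big)\,dt.$$
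The polynomials $\alpha^{h-e}\bar\alpha^e$ vanish to different orders at $t=1$, so they are linearly independent. The integrals form their Gram matrix under a weight that is positive on $(0,1)$. This matrix is invertible. Hence the $h+1$ answers determine $\mu_0(a)$, using $\operatorname{polylog}W$ bit operations.

Each group uses $W(h+1)$ samples. The assumed algorithm would therefore decide the instance in time
$$W^{1-1/C}\big(W^{1+(1-\delta)/C}+W\big)\operatorname{polylog}W=W^{2-\delta/C}\operatorname{polylog}W.$$
The exponent $2-\delta/C$ does not depend on $c$, which contradicts SETH. ∎

**Proposition 1.** *Suppose that, for $k=2$ and every $\eta>0$, the first bound of Theorem 2 for error $\varepsilon$ could be achieved with $n=1$. Then Boolean $W\times W$ matrices could be multiplied in time $W^{2+o(1)}$ in the same model of computation.*

*Proof.* Let $A$ and $B$ be the matrices, and use $2W$ features. For each $c\in[W]$, put
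$$F_c=\{i:A_{ic}=1\}\cup\{W+j:B_{cj}=1\}.$$
If $s=|F_c|\ge2$, add a tree that requires all features of $F_c$ to be $0$ and ends in a leaf of value $4s$. Explain the all-zero sample.

By Lemma 1, this tree contributes nothing to $I_x(\{i,W+j\})$ unless $A_{ic}B_{cj}=1$. In that case it contributes
$$s\int_0^1\alpha^{s-2}\,dt=\frac{2s(1-2^{1-s})}{s-1}\ge1.$$
So answers with error $1/3$ determine the Boolean product. Finally, $TL$, $K$ and $Y$ are all $O(W^2)$, and $\beta=2$. ∎
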